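# Maximal number of equilibria in many-strategy social dilemma games with mutation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many equilibria mutation can create in a pairwise game in which one of $n$ strategies is dominant. We use the replicator-mutator equation with positive payoffs and uniform mutation, and maximise over the payoffs and the mutation probability $q$. For $n$-strategy Harmony games the maximum lies between $\sqrt n-3$ and $7\sqrt n$. For Prisoner's Dilemmas with $n\ge4$ strategies it lies between $2^{n-3}$ and $2^n-1$. The examples use small $q$, and every game with a dominant strategy has fewer than $10\sqrt{n/q}$ equilibria. If the payoffs are sufficiently close to one another in ratio, the maximum for both classes lies between $\sqrt n-3$ and $\sqrt n$. We also obtain a tail bound for uniformly random Prisoner's Dilemmas. The upper bounds come from a change of variables that turns the equilibria into zeros of one holomorphic function.

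## 1. Introduction

### 1.1 The replicator-mutator equation

Consider an infinite population using $n\ge2$ strategies, with frequency vector $x$ in the unit simplex. Individuals meet in pairs, and strategy $i$ earns $a_{ij}$ against strategy $j$. With $A=(a_{ij})$, the fitness of strategy $i$ is $f_i=(Ax)_i$ and the mean fitness is $\bar f=x^TAx$.

An offspring mutates with probability $q$, and then adopts one of the other $n-1$ strategies uniformly at random. The resulting replicator-mutator equation [9, 14, 15] is

$$
\dot x_i=(1-u)x_if_i+\Big(\frac un-x_i\Big)\bar f,\qquad u:=\frac{nq}{n-1}. \tag{1}
$$

Throughout, **all payoffs are positive** and $0<q<1-1/n$, so that $0<u<1$. Positivity makes the $f_i$ genuine reproduction rates and keeps the simplex invariant. In particular, an equilibrium exists. We write $N=N(A,q)$ for the number of equilibria of (1) in the simplex.

### 1.2 Social dilemma games with $n$ strategies

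Duong and Han studied two-strategy games in which the ranking of the payoffs is known but their values are random. Two of their four classes have a dominant strategy: the Prisoner's Dilemma (PD) and the Harmony game (H). These two classes respond differently to mutation.

**Theorem 1.1** ([9, 10]). *Let $n=2$ and $0<q<1/2$. Give payoff $1$ to mutual cooperation and $0$ to mutual defection. Let the temptation and sucker's payoffs $(T,S)$ be uniform on $(0,1)^2$ for H games and on $(1,2)\times(-1,0)$ for PD games. Then an H game almost surely has two equilibria. A PD game has one, two or three, with explicit positive probabilities.*

This normalisation uses zero and negative payoffs. With positive payoffs the difference between the classes disappears. Indeed, for $n=2$ and $t=x_1/x_2$, the equilibria solve

$$
qa_{11}t^3+\big[qa_{12}+(1-q)(a_{21}-a_{11})\big]t^2-\big[qa_{21}+(1-q)(a_{12}-a_{22})\big]t-qa_{22}=0 .
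$$

If strategy 1 is dominant, Descartes' rule gives exactly one positive root.

We ask what happens when there are $n$ levels of cooperation. *How many equilibria can mutation create in the presence of a dominant strategy, and does the answer distinguish PD from H?*

**Games with a dominant strategy.** We call strategy 1 *dominant* if $a_{1j}\ge a_{ij}$ for all $i,j$. In both of the following classes the strategies are strictly ranked, that is, $a_{1j}>a_{2j}>\dots>a_{nj}$ for every $j$.

1. In a **PD game**, moreover, $a_{i1}<\dots<a_{in}$ for every $i$, and $a_{11}<a_{22}<\dots<a_{nn}$.
2. In an **H game**, moreover, $a_{i1}>\dots>a_{in}$ for every $i$.

Thus any two strategies form an ordinary Prisoner's Dilemma, respectively an ordinary Harmony game. Without mutation, every interior orbit converges to strategy 1 in both classes.

Counts of equilibria for two-strategy dilemmas with mutation have been extended to noisy payoffs [7] and to public goods games [4]. For many strategies, there are bifurcation analyses for payoff matrices with special symmetry [14, 15] and results on the limit of vanishing mutation [5]. The closest general result is due to Altenberg [2], who obtained from Bézout's theorem the sharp bound $2^n-1$ for isolated equilibria of quadratic selection-transmission systems. We know of no earlier bound for general $n$ that makes use of dominance.

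### 1.3 Main results

Put

$$
\sigma=\sum_{i,j}a_{ij},\qquad \kappa=\frac{\sigma}{a_{11}},\qquad \rho=\frac{\max a_{ij}}{\min a_{ij}}.
$$

**Theorem 1.2.** *Let $A$ have positive entries and let strategy 1 be dominant.*

*(a) For every $q\in(0,1-1/n)$,*

$$
N<7\kappa^{1/4},\qquad N<10\sqrt{n/q},\qquad N\le 2^n-1 .
$$

*(b) There is $\rho_n>1$, depending only on $n$, such that $\rho\le\rho_n$ implies $N\le\sqrt n$ for every such $q$. If also $n\le8$, then $N=1$.*

The condition $n\le8$ is optimal (Remark 2.13). Let $M_H(n)$ and $M_{PD}(n)$ be the largest values of $N(A,q)$ over all $q$ and all positive matrices $A$ in the respective class.

**Theorem 1.3.** *We have*

$$
\sqrt n-3<M_H(n)<7\sqrt n\quad(n\ge2),\qquad\qquad 2^{n-3}\le M_{PD}(n)\le2^n-1\quad(n\ge4).
$$

*In both classes, more than $\sqrt n-3$ equilibria occur, for suitable $q$, with $\rho$ arbitrarily close to $1$.*

The lower bounds come from Theorems 2.11 and 2.12. At least half of the equilibria constructed there are asymptotically stable.

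> **Box 1: Largest number of equilibria with $n\ge4$ strategies and positive payoffs**
>
> | | Harmony (H) | Prisoner's Dilemma (PD) |
> |---|---|---|
> | all payoffs, all $q$ | in $(\sqrt n-3,\ 7\sqrt n)$ | in $[2^{n-3},\ 2^n-1]$ |
> | $\rho\le\rho_n$, all $q$ | in $(\sqrt n-3,\ \sqrt n\,]$ | in $(\sqrt n-3,\ \sqrt n\,]$ |
> | all payoffs, given $q$ | below $7\sqrt n$ | below $10\sqrt{n/q}$ |

In the spirit of [10], a *random* H or PD game is a matrix drawn uniformly from those in $(0,1)^{n\times n}$ that have the required ranking.

**Corollary 1.4.** *For suitable $q$, each lower bound on $M_H(n)$ and $M_{PD}(n)$ in Theorem 1.3 is met with positive probability by a random game of that class. For a random PD game and every $k\ge1$,*

$$
\mathbb P\big(N(A,q)\ge k\text{ for some }q\big)\le\big(9n^{3/4}/k\big)^{4n}.
$$

Section 2 contains the proofs. We collect standard tools in Section 2.1, reduce the problem to one variable in Section 2.2, and prove Theorem 1.2 in Section 2.3. Sections 2.4 and 2.5 treat H and PD games, and Section 2.6 treats random games. Section 3 discusses open questions.

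## 2. Number of equilibria in H and PD games

### 2.1 Preliminary lemmas

Let $\mathbb H=\{z\in\mathbb C:\operatorname{Re}z>0\}$. The first three lemmas are classical.

**Lemma 2.1** (Schwarz–Blaschke inequality, see [8]). *Let $F$ be bounded and holomorphic on $\operatorname{Re}z>\alpha$. Let $z_1,\dots,z_k>\alpha$ be real zeros of $F$, repeated at most according to multiplicity. Then*

$$
|F(z)|\le\sup|F|\cdot\prod_{j=1}^k\Big|\frac{z-z_j}{z+z_j-2\alpha}\Big| .
$$

**Lemma 2.2** (Foster's reactance theorem [11]). *A non-zero odd real rational function maps $\mathbb H$ into $\mathbb H$ if and only if it has the form*

$$
c_\infty z+\frac{c_0}z+\sum_j\frac{c_jz}{z^2+\tau_j^2},
$$

*with $c_\infty,c_0\ge0$, $c_j>0$ and distinct $\tau_j>0$.*

**Lemma 2.3** (two time scales). *Consider a smooth system $\dot\xi=F(\xi,X,\varepsilon)$, $\varepsilon\dot X=\Psi(\xi,X,\varepsilon)$. Suppose that $\Psi(\xi,X^*(\xi),0)=0$, and that all eigenvalues of $\partial_X\Psi$ at these points have negative real part. Let $\xi^*$ be a hyperbolic equilibrium of the reduced system $\dot\xi=F(\xi,X^*(\xi),0)$. Then for small $\varepsilon>0$ the full system has a hyperbolic equilibrium that tends to $(\xi^*,X^*(\xi^*))$ as $\varepsilon\to0$. It is a sink if $\xi^*$ is a sink.*

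This is the implicit function theorem combined with the separation of slow and fast eigenvalues [13, Chapter 2].

The next equation is a form of the Dyson equation of random matrix theory. The lemma is known [12], and the contraction argument is the one in [1]. We repeat it to make clear that $D$ need not be symmetric.

**Lemma 2.4.** *Let $D=(d_{ij})$ have non-negative entries. For each $z\in\mathbb H$ the system*

$$
\frac1{m_i}=z+(Dm)_i,\qquad i=1,\dots,n, \tag{2}
$$

*has a unique solution $m(z)\in\mathbb H^n$. It is holomorphic in $z$, continuous in $(z,D)$, and positive for $z>0$.*

*Proof.* The map $\Theta(m)_i=1/(z+(Dm)_i)$ sends $\mathbb H^n$ into

$$
B=\{m\in\mathbb H^n:|m_i|\le1/\operatorname{Re}z\text{ for all }i\}.
$$

Put

$$
\Delta(m,m')=\max_i\frac{|m_i-m_i'|}{\sqrt{\operatorname{Re}m_i\,\operatorname{Re}m_i'}} .
$$

Each quotient is unchanged when $m_i$ and $m_i'$ are both inverted. By the Cauchy–Schwarz inequality,

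$$
|(Dm)_i-(Dm')_i|\le\Delta(m,m')\sqrt{\operatorname{Re}(Dm)_i\,\operatorname{Re}(Dm')_i}.
$$

Let $\delta$ be the largest row sum of $D$, and let $\theta=\delta/(\delta+(\operatorname{Re}z)^2)<1$. On $B$ we have $\operatorname{Re}(Dm)_i\le\theta\operatorname{Re}(z+(Dm)_i)$. Hence $\Delta(\Theta m,\Theta m')\le\theta\,\Delta(m,m')$ on $B$, which gives uniqueness.

On $B$ we also have $|m_i-m'_i|\le\Delta(m,m')/\operatorname{Re}z$. So the iterates of $\Theta$ starting at $(1/z,\dots,1/z)$ converge locally uniformly in $(z,D)$. The limit has non-negative real parts and is fixed by $\Theta$, so it lies in $\mathbb H^n$. The remaining properties follow from those of the iterates. ∎

### 2.2 Equilibria in games with a dominant strategy

Let strategy 1 be dominant, and put $d_{ij}=a_{1j}-a_{ij}\ge0$. With $m(z)$ from Lemma 2.4, define

$$
W(z)=\sum_im_i(z),\qquad G(z)=\sum_{i,j}a_{ij}m_i(z)m_j(z),\qquad g=\frac{n(1-u)}u .
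$$

The function $G$ does not depend on $q$. As $q$ varies, $g$ takes every positive value.

The first row of $D$ vanishes, so (2) is equivalent to

$$
m_1=\frac1z,\qquad \lambda:=(Am)_i+\frac1{m_i}\ \text{ is independent of } i. \tag{3}
$$

Multiplying by $m_i$ and summing gives

$$
n+G=\lambda W. \tag{4}
$$

For $z>0$ we have $m_i\le m_1=1/z$. Also $m_1/m_i\le W\lambda=n+G$. Therefore

$$
\max\Big\{\frac{a_{11}}{z^2},\ \frac{\sigma}{z^2(n+G(z))^2}\Big\}\le G(z)\le\frac\sigma{z^2}\qquad(z>0). \tag{5}
$$

In particular, $G(z)\to\infty$ as $z\to0$, and $G(z)\to0$ as $z\to\infty$.

**Proposition 2.5.** *The map $z\mapsto m(z)/W(z)$ is a bijection from the positive roots of $G(z)=g$ onto the equilibria of (1).*

*Proof.* Let $x$ be an equilibrium. All $x_i$ are positive, because $\dot x_i>0$ when $x_i=0$. Dividing (1) by $(1-u)x_i$ gives

$$
f_i+\frac{\bar f}{gx_i}=\frac{\bar f}{1-u}.
$$

Hence $m=x\sqrt{g/\bar f}$ satisfies (3) with $z=1/m_1$, and $m^TAm=g$. So $m=m(z)$ and $G(z)=g$.

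Conversely, let $G(z)=g$ and $x=m/W$. By (4), $\lambda W=n/u$. Thus

$$
x_if_i=\frac{\lambda m_i-1}{W^2}=\frac{nx_i/u-1}{W^2},\qquad \bar f=\frac g{W^2}.
$$

It follows that $(1-u)x_if_i=(x_i-u/n)\bar f$, so $x$ is an equilibrium. Finally, $m=x\sqrt{g/\bar f}$, so $x$ determines $z$. ∎

Let $\tilde N\ge N$ be the number of positive roots of $G=g$, counted with multiplicity. It is finite and odd, because $G$ is analytic and passes from $\infty$ to $0$. In the next subsection we denote these roots by $z_1,\dots,z_{\tilde N}$.

### 2.3 Upper bounds

We estimate both factors on the right of the Cauchy–Schwarz inequality

$$
\tilde N^2\le\Big(\sum_jz_j\Big)\Big(\sum_j\frac1{z_j}\Big). \tag{6}
$$

The first estimate adapts a principle going back to Shapiro and Shields [16]: zeros on a radius obey the Blaschke condition even for functions of moderate growth. For related square-root bounds on real zeros of polynomials, see [6].

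**Proposition 2.6.** *We have $\tilde N<7\kappa^{1/4}$ and $\tilde N<10\sqrt{n/q}$.*

*Proof.* Let $\zeta$ be the smallest positive solution of $G=2g$, and let $\zeta'$ be the largest solution of $G=g/2$. All $z_j$ lie in $(\zeta,\zeta')$. We claim that

$$
\sum_j\frac\zeta{z_j}<4.9,\qquad\sum_j\frac{z_j}{\zeta'}<4.9. \tag{7}
$$

For the first sum put $\mu_i(z)=m_i(\zeta z)$, and for the second put $\mu_i(z)=m_i(\zeta'/z)$. In both cases $\mu_i$ maps $\mathbb H$ into $\mathbb H$. The function $\Gamma=\sum a_{ij}\mu_i\mu_j$ satisfies $\Gamma(1)\in\{2g,g/2\}$, and the roots $z_j$ become roots $s_j>1$ of $\Gamma=g$. We must bound $\sum_j1/s_j$.

Apply Lemma 2.1 with $\alpha=0$ to $(\mu_i-\mu_i(1))/(\mu_i+\mu_i(1))$. With $r=|z-1|/|z+1|$, this gives

$$
|\mu_i(z)|\le\mu_i(1)\frac{1+r}{1-r}\le\frac{4\mu_i(1)}{1-r^2}=\mu_i(1)\frac{|z+1|^2}{\operatorname{Re}z}.
$$

Since the payoffs are positive, $|\Gamma(z)|\le4\Gamma(1)|z+1|^4$ on $\operatorname{Re}z>1/2$. On this half-plane $|z+1|^4>5$. So $F=(\Gamma-g)/(z+1)^4$ satisfies

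$$
\frac{\sup|F|}{|F(1)|}\le\frac{16\,(4\Gamma(1)+g/5)}{|\Gamma(1)-g|}\le131.2 .
$$

Lemma 2.1 with $\alpha=1/2$ and $z=1$ now gives $\prod_j(1-1/s_j)\ge1/131.2$. Hence $\sum_j1/s_j\le\log131.2<4.9$, which proves (7).

By (6) and (7), $\tilde N^2<24.01\,\zeta'/\zeta$. By (5),

$$
\zeta'\le\sqrt{\frac{2\sigma}g},\qquad\zeta\ge\sqrt{\frac{a_{11}}{2g}},\qquad\zeta\ge\frac1{n+2g}\sqrt{\frac\sigma{2g}} .
$$

Thus $\zeta'/\zeta\le2\sqrt\kappa$. Also $\zeta'/\zeta\le2(n+2g)<4(n+g)=4(n-1)/q$. Both bounds follow. ∎

For small $q$, the constant 7 can be replaced by one close to 1.

**Proposition 2.7.** *If $u+\sqrt u<1$, then*

$$
\tilde N^2\le\frac{\sqrt{1+\sqrt u}}{1-\sqrt u-u}\,\sqrt\kappa .
$$

*Proof.* Both $W$ and $\lambda=z+(Am)_1$ map $\mathbb H$ into $\mathbb H$. Hence so does

$$
\psi=\sqrt{u/n}\,\sqrt W\sqrt\lambda ,
$$

where we take principal square roots. By (4), $\psi^2=u(n+G)/n$. So $(\psi-1)/(\psi+1)$ is bounded by 1 and vanishes at the $z_j$, with the same multiplicities. We apply Lemma 2.1 with $\alpha=0$, using $(1-t)/(1+t)=e^{-2\operatorname{artanh}t}$.

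For small $z>0$, the lemma and (5) give

$$
\sum_j\operatorname{artanh}\frac z{z_j}\le\operatorname{artanh}\frac1{\psi(z)}\le\operatorname{artanh}\Big(z\sqrt{\frac n{ua_{11}}}\Big).
$$

Dividing by $z$ and letting $z\to0$ yields $\sum_j1/z_j\le\sqrt{n/(ua_{11})}$.

Next put $Z=(\sigma\sqrt u/n)^{1/2}$ and $r=(u+\sqrt u)^{1/2}<1$. By (5), $\psi\le r$ on $[Z,\infty)$. So all $z_j$ are less than $Z$, and the lemma gives

$$
\sum_j\frac{z_j}Z\le\sum_j\operatorname{artanh}\frac{z_j}Z\le\operatorname{artanh}\psi(Z)\le\frac r{1-r^2}.
$$

Since $Zr=\sqrt{\sigma u/n}\,\sqrt{1+\sqrt u}$, the claim follows from (6). ∎

**Lemma 2.8.** *If $u\ge3(\rho-1)$, then $\tilde N=1$.*

*Proof.* Let $z$ be a root and $x$ the corresponding equilibrium. Then

$$
x_i\big(1-(1-u)f_i/\bar f\big)=u/n,\qquad 1/\rho\le f_i/\bar f\le\rho .
$$

Moreover $(1-u)(2\rho-1/\rho)\le(1-u)(1+3(\rho-1))<1$. Therefore

$$
y_i:=zm_i=\frac{x_i}{x_1}\ge\frac{1-(1-u)\rho}{1-(1-u)/\rho}>\frac12 .
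$$

Put $e_i=-zm_i'/m_i$. Equation (2) and its derivative give

$$
\sum_jm_id_{ij}m_j=1-y_i,\qquad e_i=y_i-\sum_jm_id_{ij}m_j\,e_j .
$$

Choosing $i$ with $|e_i|$ maximal shows that all $|e_j|\le1$. Hence $e_i\ge2y_i-1>0$ for every $i$. So $G'<0$ at every root, and there is only one root. ∎

The last bound is obtained by a Bézout argument, as in [2].

**Lemma 2.9.** *We have $N\le2^n-1$.*

*Proof.* Distinct equilibria $x$ give distinct non-zero solutions $\omega=x/\bar f$ of the $n$ quadratic equations

$$
(1-u)\,\omega_i(A\omega)_i+\frac un\,Q=\omega_i,\qquad Q:=\omega^TA\omega .
$$

The solution $\omega=0$ is isolated, since the linear part there is invertible. By Bézout's theorem, it suffices to show that the solutions coming from equilibria are also isolated in $\mathbb C^n$.

Let $\omega$ be a complex solution close to one of them. Then $(A\omega)_i+Q/(g\omega_i)=1/(1-u)$. So $m=\omega\sqrt{g/Q}$ lies in $\mathbb H^n$, satisfies (3) with $z=1/m_1$, and gives $G(z)=g$. The zeros of $G-g$ are isolated, so $z$ and $m$ are those of the equilibrium. Summing the quadratic equations gives $Q=\sum_i\omega_i$, which forces $\omega=(W/g)m$. ∎

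*Proof of Theorem 1.2.* Part (a) is Proposition 2.6 together with Lemma 2.9.

For (b), Lemma 2.8 settles the case $u\ge3(\rho-1)$. Suppose $u<3(\rho-1)$. Since $\kappa\le\rho n^2$, Proposition 2.7 gives $\tilde N^2<n+1$ once $\rho$ is close enough to 1 in terms of $n$. Thus $\tilde N\le\sqrt n$. As $\tilde N$ is odd, it equals 1 when $n\le8$. ∎

### 2.4 The Harmony game (H)

Both of our constructions use the following lemma. Call $D$ *ordered* if $0=d_{1j}\le d_{2j}\le\dots\le d_{nj}$ for every $j$.

**Lemma 2.10.** *Let $D$ be ordered and let $0\le w_1\le\dots\le w_n$. Suppose that the system*

$$
\dot x_i=x_i\big(x^TDx-(Dx)_i\big)+(w\cdot x)(1-nx_i) \tag{8}
$$

*on the simplex has $k$ hyperbolic interior equilibria, $k'$ of them sinks. Then, for some $q$, some PD game has $k$ hyperbolic equilibria, $k'$ of them sinks. If $w=(1,\dots,1)$, the same holds for some H game, and in both classes $\rho$ can be taken arbitrarily close to 1.*

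*Proof.* For $0<\eta<1$ put $d'_{ij}=d_{ij}+\eta(i-1)$. Fix $L>n+\max d_{ij}$, and for $M>n$ set

$$
a_{ij}=Mw_j+L(n+1\pm j)-d'_{ij},\qquad u=n/M .
$$

All entries are positive. The plus sign gives a PD game. If $w=(1,\dots,1)$, the minus sign gives an H game, and for either sign $\rho\to1$ as $M\to\infty$.

Equation (1) reads

$$
\dot x_i=(1-u)x_i\big(x^TD'x-(D'x)_i\big)+\frac{\bar f}M(1-nx_i).
$$

As $\eta\to0$ and $M\to\infty$, this converges to (8) in $C^1$. Hyperbolic equilibria persist and keep their type. ∎

**Theorem 2.11.** *Let $k\ge3$ be odd and $n\ge k^2+(k+1)/2$. There are $n$-strategy H games and PD games, with $\rho$ arbitrarily close to 1, which for suitable $q$ have $k$ hyperbolic equilibria, $(k+1)/2$ of them sinks.*

*Proof.* Put $K=n-(k+1)/2\ge k^2$ and $\ell=(k-3)/2$.

**Step 1: a rational function.** On the connected set of tuples $0<z_1<\dots<z_k$, the product $(\sum z_j)(\sum1/z_j)$ takes every value above $k^2$. After rescaling, we can therefore arrange that

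$$
\sum_j1/z_j=1,\qquad\sum_jz_j=K+1 .
$$

Let $E$ and $O$ be the even and odd parts of $p(z)=\prod_j(z+z_j)$, and put $R=E/O$. Then

$$
R(z)-1=\frac{\prod_j(z_j-z)}{O(z)}. \tag{9}
$$

Since $|p(-z)|<|p(z)|$ on $\mathbb H$, the odd function $R=(p(z)+p(-z))/(p(z)-p(-z))$ maps $\mathbb H$ into $\mathbb H$. It has degree $k$, because $p(z)$ and $p(-z)$ are coprime. Also $R\sim1/z$ at $0$, and $R\sim(K+1)/z$ at $\infty$.

By Lemma 2.2, $R-1/z$ is a sum of $(k-1)/2$ terms of the form $cz/(z^2+\tau^2)$, whose coefficients $c$ add up to $K$. Hence $K/(R-1/z)$ maps $\mathbb H$ into $\mathbb H$. It has degree $k-1$, has a pole at $0$, and is asymptotic to $z$ at $\infty$. A second application of Lemma 2.2 gives

$$
R(z)=\frac1z+\frac K{z+h(z)},\qquad h(z)=\frac{r_0}z+\sum_{j=1}^\ell\frac{r_jz}{z^2+\tau_j^2}, \tag{10}
$$

with all $r_j>0$ and $0<\tau_1<\dots<\tau_\ell$.

**Step 2: the game.** The strategies are, in this order:

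- strategy 1;
- $K$ strategies indexed by $b=2,\dots,K+1$;
- $\ell+1$ auxiliary strategies, whose frequencies we write as $\varepsilon X_0,\dots,\varepsilon X_\ell$.

Their total number is $n$. Let $\gamma=\tau_1^2$, or $\gamma=1$ if $\ell=0$. Define the linear forms

$$
\hat h=r_0x_1+\sum_{j=1}^\ell r_jX_j,\qquad U_0=\gamma x_1,\qquad U_j=\tau_j^2x_1+\gamma X_0\quad(1\le j\le\ell).
$$

Define $D$ by letting $(Dx)_i$ be $0$ for $i=1$, $\hat h$ for each $b$, and $\hat h+U_j/\varepsilon$ for the auxiliary strategy $j$. This matrix is ordered, and

$$
x^TDx=(1-x_1)\hat h+\sum_{j=0}^\ell X_jU_j .
$$

With $w=(1,\dots,1)$ and $x_1=1-\sum_bx_b-\varepsilon\sum_jX_j$, system (8) becomes

$$
\dot x_b=1-x_b\Big(n+x_1\hat h-\sum_jX_jU_j\Big),\qquad\varepsilon\dot X_j=1-X_jU_j+\varepsilon X_j\big(x^TDx-\hat h-n\big).
$$

The right-hand sides are polynomials in the $x_b$, the $X_j$ and $\varepsilon$.

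**Step 3: the reduced system.** Set $\varepsilon=0$ and $z=1/x_1$. The fast equations $X_jU_j=1$ give

$$
\gamma X_0=z,\qquad X_j=\frac z{z^2+\tau_j^2}\quad(j\ge1),\qquad\hat h=h(z).
$$

Their Jacobian in $X$ is triangular with diagonal entries $-U_j<0$. Since $n-(\ell+1)=K+1$, the reduced system is

$$
\dot x_b=1-x_b\big(K+1+x_1h(z)\big).
$$

The differences $x_b-x_{b'}$ decay at the positive rate $K+1+x_1h(z)$. Summing over $b$ and using (10) gives the closed equation

$$
\dot x_1=(1-x_1)\big(1+x_1h(z)\big)-Kx_1=x_1\big(z+h(z)\big)\big(1-R(z)\big).
$$

By (9), its zeros in $(0,1)$ are the $k$ simple zeros $x_1=1/z_j$. Moreover $\dot x_1<0$ for $x_1>1/z_1$, so the zeros with $j$ odd attract. The reduced system thus has $k$ hyperbolic equilibria, $(k+1)/2$ of them sinks. Lemmas 2.3 and 2.10 complete the proof. ∎

In an H game $a_{11}$ is the largest payoff. So $\kappa\le n^2$, and Theorem 1.2 gives $M_H(n)<7\sqrt n$.

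For $n\ge11$, take the largest $k$ allowed in Theorem 2.11. Then $n<(k+2)^2+(k+3)/2<(k+3)^2$, so $k>\sqrt n-3$. For $n\le10$, a single equilibrium already exceeds $\sqrt n-3$. This proves all of Theorem 1.3 except the lower bound on $M_{PD}(n)$.

### 2.5 Prisoner's Dilemma (PD)

In a PD game, $\kappa$ can be arbitrarily large. A rare but very generous strategy can then control the mean fitness, and with it the supply of mutants. We use this to make the other strategies iterate the two-to-one maps $t\mapsto t+\beta/t$.

**Theorem 2.12.** *For every $n\ge4$ there is an $n$-strategy PD game which, for suitable $q$, has $2^{n-3}$ hyperbolic equilibria, $2^{n-4}$ of them sinks.*

*Proof.* **Step 1: a rational function.** For $\xi>0$ define

$$
t_2=\xi^{-1/2},\qquad t_{i+1}=t_i+\beta_i/t_i\quad(2\le i\le n-2).
$$

We choose positive numbers $\beta_i$ and $v_i$ so that $t_i(\xi)=v_i$ has $2^{i-2}$ simple positive roots.

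Start with $v_2=1$. If $v_i$ has this property, so do all nearby values. Put $\beta_i=v_i^2$ and take $v_{i+1}$ slightly larger than $2v_i$. Then $t+\beta_i/t=v_{i+1}$ has two simple roots close to $v_i$, so the number of simple roots doubles. There are no further roots, because $t_i$ is a rational function of $t_2$ of degree at most $2^{i-2}$. Put $c=v_{n-1}^2$.

**Step 2: the game.** Write $x_i=\varepsilon X_i$ for $2\le i\le n-1$, and $x_n=\varepsilon^3\xi$. Put

$$
U_i=x_1+\sum_{j=2}^{i-1}\beta_jX_j,\qquad V=U_{n-1}-cX_{n-1}.
$$

Define $D$ by

$$
(Dx)_1=0,\qquad(Dx)_i=U_i/\varepsilon\quad(2\le i\le n-1),\qquad(Dx)_n=\varepsilon^{-3}\sum_{j<n}x_j+V .
$$

The last column of $D$ is zero. Rows $1,\dots,n-1$ are entrywise non-decreasing and have entries $O(\varepsilon^{-2})$. For $j<n$ we have $d_{nj}=\varepsilon^{-3}+O(\varepsilon^{-1})$. So $D$ is ordered for small $\varepsilon$.

Take $w=(0,\dots,0,\varepsilon^{-3})$, so that $w\cdot x=\xi$. On the simplex,

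$$
(Dx)_n=\varepsilon^{-3}-\xi+V,\qquad x^TDx=\sum_{i=2}^{n-1}X_iU_i+\xi+\varepsilon^3\xi(V-\xi).
$$

With $x_1=1-\varepsilon\sum_iX_i-\varepsilon^3\xi$, system (8) becomes

$$
\dot\xi=\xi\big(x^TDx-(n-1)\xi-V\big),\qquad\varepsilon\dot X_i=\xi-X_iU_i+\varepsilon X_i\big(x^TDx-n\xi\big).
$$

The right-hand sides are polynomials in $\xi$, the $X_i$ and $\varepsilon$.

**Step 3: the reduced system.** At $\varepsilon=0$ we have $x_1=1$, and the fast equations are $X_iU_i=\xi$. Their Jacobian in $X$ is triangular with diagonal entries $-U_i<0$. They give $U_2=1$ and $U_{i+1}=U_i+\beta_i\xi/U_i$. Hence

$$
U_i=\sqrt\xi\,t_i,\qquad X_i=\sqrt\xi/t_i,\qquad x^TDx=(n-1)\xi .
$$

The reduced equation is therefore

$$
\dot\xi=-\xi V=\xi^{3/2}\,\frac{v_{n-1}^2-t_{n-1}(\xi)^2}{t_{n-1}(\xi)} .
$$

By Step 1 it has exactly $2^{n-3}$ positive zeros, all simple. They alternate in stability, so half of them attract. Lemmas 2.3 and 2.10 complete the proof. ∎

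This finishes the proof of Theorem 1.3.

**Remark 2.13** (small games). The two matrices below become PD games on adding $\eta(2j-i)$ to $a_{ij}$. By Lemma 2.4, sign changes of $G-g$ survive for small $\eta>0$.

(i) *Nine strategies suffice for nearly equal payoffs.* Let $n=9$ and $0<c<1$. Let $a_{i1}=1-c$ for $i\ge2$, and let all other entries be 1. With $s=z^{-2}$ and $v=8/(1+cs)$,

$$
G=s\big(1+(2-c)v+v^2\big),\qquad\frac{dG}{ds}\Big|_{v=2}=-\frac c2<0 .
$$

So $G$ crosses some level $g$ three times. Hence the condition $n\le8$ in Theorem 1.2(b) cannot be relaxed.

(ii) *Three strategies suffice for general payoffs.* Take

$$
A=\begin{pmatrix}11&11&10^4\\10&11&10^4\\1&11&10^4\end{pmatrix},\qquad q=0.0015 .
$$

Here $m(z)=\big(1/z,\ z/(z^2+1),\ z/(z^2+10)\big)$ and $3+g=4000/3$. By (4), $3+G(10^{-1/2})\approx1223$ and $3+G(1)\approx1474$. So there are at least three equilibria.

### 2.6 Random games

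*Proof of Corollary 1.4.* Multiplying $A$ by a positive constant only rescales time, and hyperbolic equilibria persist under small changes of $A$. The games of Theorems 2.11 and 2.12 therefore give non-empty open subsets of $(0,1)^{n\times n}$. For H games with $n\le10$ there is nothing to prove. This gives the first statement.

Suppose that a PD game with entries in $(0,1)$ has $N\ge k$ for some $q$. Since $\kappa\le n^2/a_{11}$, Theorem 1.2 gives $a_{11}<t:=7^4n^2/k^4$. So all $n$ entries of the first column are below $t$.

The ranking of independent uniform variables is independent of their order statistics. Conditioning on the PD ranking therefore does not change the law of the number of entries below $t$. The probability in question is thus at most

$$
\binom{n^2}nt^n\le(ent)^n\le\big(9^4n^3/k^4\big)^n,
$$

because $7^4e<9^4$. ∎

## 3. Summary and outlook

A dominant strategy determines the outcome of selection, but selection and mutation together can still sustain many stable states. How many depends on whether the dominant strategy is also the best one for the opponent. If it is, as in H games, the maximal number of equilibria has order $\sqrt n$. In PD games it comes within a factor of 8 of the general algebraic bound. The contrast between the two classes in [10], which disappears for two strategies when payoffs are positive, thus returns for many strategies.

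Our examples need small mutation probabilities. For the exponential examples this is unavoidable, since $N<10\sqrt{n/q}$. We do not know whether the order $\sqrt n$ is attained at a fixed $q$, nor whether $M_H(n)/\sqrt n$ converges. Corollary 1.4 shows that exponentially many equilibria are very rare in random PD games, but the typical number remains to be found. Finally, Proposition 2.5 says nothing about periodic orbits, which mutation is known to produce in other games [3, 15].
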